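# Exact almost sure error of maximum likelihood deconvolution on a compact interval: three regimes of supersmooth noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the exact almost sure error of the nonparametric maximum likelihood estimator of a cumulative distribution function observed through known supersmooth noise. The likelihood is maximized over a fixed compact interval, and the target lives on a subinterval, where its density is continuous and almost everywhere positive. The error has a zero-free characteristic function with $-\ln|\phi(t)|\sim d|t|^\beta$. It is either normal or satisfies a relative bound on the derivatives of its density, as the symmetric stable laws of index below 2 and the Student and logistic laws do. The error of the estimator has exact order $(\ln n)^{-1/\beta}$ for $\beta\le1$ and $\ln\ln n/\ln n$ for $\beta>1$. We find the limit constant in every $L^r$ norm, including the Kolmogorov and first Wasserstein distances. The spacing of the support points is governed by the uniform law for $\beta<1$, an elliptic law for $\beta=1$, and the arcsine law for $\beta>1$.

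**Keywords** Cumulative distribution function, Deconvolution, Nonparametric maximum likelihood, Supersmooth error, Exact almost sure rate.

**AMS 2010 subject classifications** 62G05, 62G20, 60F15.

## 1. Introduction

Many measurements are the sum of a quantity of interest and an independent error. We work with the model

$$Y=X+\varepsilon, \tag{1}$$

where $X$ has an unknown distribution function $F$, and $\varepsilon$ has a known density $k$ and characteristic function $\phi$. The data $Y_1,\dots,Y_n$ are independent copies of $Y$. The error is called supersmooth of order $\beta$ when $|\phi(t)|$ decays like $\exp(-d|t|^\beta)$. Fan [5] obtained logarithmic minimax rates for such errors. Dattner et al. [2] and Dattner and Reiser [3] estimated $F$ by Fourier inversion with a frequency cut-off. Trang and Phuong [14] proved that this estimator converges almost surely at each point, for suitable cut-offs and under an integrability condition on the characteristic function of $X$.

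Without noise, strong consistency is completed by the law of the iterated logarithm of Smirnov and Chung [1], which gives the exact almost sure size of the error of the empirical distribution function. The counterpart of the empirical distribution function in (1) is the estimator of Kiefer and Wolfowitz [9],

$$\widehat F_n\in\operatorname*{arg\,max}_{G}\ \sum_{i=1}^n\ln\int k(Y_i-\theta)\,\mathrm dG(\theta), \tag{2}$$

which needs no cut-off. Throughout, $G$ ranges over the distributions on a fixed compact interval $\Theta$. Our aim is to find the exact almost sure error of (2).

For supersmooth errors, the quantitative theory of this estimator mostly concerns the normal law. Ghosal and van der Vaart [6] and Zhang [17] bounded the Hellinger error of the fitted density. Soloff et al. [13] gave an upper bound for the Wasserstein error of the mixing distribution. Rates involving $\ln n/\ln\ln n$ for compactly supported targets were found, for other estimators, by Meister [11] and Wu and Yang [16]. Polyanskiy and Wu [12] proved that the normal estimator has $O(\ln n)$ atoms for subgaussian targets, and asked whether this improves to $O(\ln n/\ln\ln n)$ on a compact interval. Han et al. [8] take up that question in all dimensions, and we claim no priority for this order in the normal case.

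We obtain almost sure limits for every order $0<\beta\le2$. Under assumptions (B1)–(B3) below, with $F$ supported on $[-a,a]$ and having density $f$,

$$\|\widehat F_n-F\|_\infty\sim\begin{cases}
\pi\,(2d/\ln n)^{1/\beta}\max f, & \beta<1,\\[4pt]
\dfrac{2\pi I_1}{\ln n}\,\max\limits_{|x|\le a} f(x)\sqrt{\cosh(\pi a/d)-\cosh(\pi x/d)}, & \beta=1,\\[8pt]
\dfrac{2\pi(\beta-1)}{\beta}\,\dfrac{\ln\ln n}{\ln n}\,\max\limits_{|x|\le a} f(x)\sqrt{a^2-x^2}, & \beta>1,
\end{cases}$$

where $I_1$ is an explicit elliptic integral. Below order one the limit does not see the endpoints of the support. Above order one it does not see the scale of the noise. At order one, which includes the Cauchy, Student and logistic laws, it depends on both. We know of no earlier description of this transition.

The upper bounds use the Beurling–Selberg functions [15]. For the lower bounds we show that the gradient of the likelihood cannot be much smaller than $1/n$, by Esseen's method for small-ball probabilities [4]. We then control its zeros with Blaschke products, a device used for this estimator in [12]. At $\beta=1$ we use the classical conformal map between a strip and an ellipse, which also appears in numerical quadrature [7]. For $\beta<1$ the gradient need not be analytic, and we replace it by an analytic function on a shrinking strip.

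We do not treat maximization over the whole line or targets with unbounded support. For $\beta<1$ we determine the gaps of the support of $\widehat F_n$ but not its cardinality.

## 2. The main result

We identify a distribution function with its measure. The symbol $\|\cdot\|_r$ is the Lebesgue $L^r$ norm, $\|\nu\|$ is the total variation of a measure $\nu$, and $\widehat g(t)=\int \mathrm e^{\mathrm itx}g(x)\,\mathrm dx$. The letters $c,C$ denote positive constants. Put $M_j(d)=\big(j!/(\beta d)^j\big)^{1/\beta}$. Our assumptions are as follows.

**(B1)** The function $\phi$ has no real zeros, and $-\ln|\phi(t)|\sim d|t|^\beta$ as $|t|\to\infty$, where $d>0$ and $0<\beta\le2$.

**(B2)** Either $\varepsilon$ is normal, or $k$ is positive and smooth and for every $d'\in(0,d)$ there is $C$ such that
$$|k^{(j)}(x)|\le C M_j(d')\,k(x)\qquad\text{for all }x\in\mathbb R,\ j\ge0. \tag{3}$$

**(B3)** The law $F$ is concentrated on $S=[-a,a]\subset\Theta$. Its density $f$ is continuous on $S$, positive almost everywhere on $S$, and set to zero off $S$.

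Centring $S$ at zero is only a normalization, and the estimator does not use $S$. Condition (3) prevents the tails of $k$ from being relatively rougher than (B1) suggests. For $\beta=1$ it follows from Cauchy's inequalities if $k$ is holomorphic in $|\Im z|<d$ and $|k(x+z)|\le Ck(x)$ for $|z|\le d'$. This covers the Student law with $m$ degrees of freedom ($d=\sqrt m$) and the logistic law ($d=\pi$).

For $\phi(t)=\exp(-d|t|^\beta)$ with $\beta<2$, the classical tail expansion gives $k(x)\asymp(1+|x|)^{-1-\beta}$ and $|k'|+|k''|\le Ck$. For $j\ge3$,
$$(1+|x|^3)|k^{(j)}(x)|\le\|t^j\phi\|_1+\|(t^j\phi)'''\|_1\le CM_j(d').$$
Hence all symmetric stable laws satisfy (B1) and (B2).

Let $T=(\ln n/(2d))^{1/\beta}$. For $\beta=1$ put
$$\varpi(x)=|\cosh(\pi a/d)-\cosh(\pi x/d)|^{-1/2},\quad I_0=\int_{-a}^a\varpi,\quad I_1=\int_a^\infty\varpi,\quad \ln\rho=\frac{\pi I_1}{I_0}.$$
Define a number $N=N_n$ and a probability density $\omega$ on $S$ by the following table.

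| | $N$ | $\omega(x)$ |
|---|---|---|
| $\beta<1$ | $2aT/\pi$ | $1/(2a)$ |
| $\beta=1$ | $\ln n/(2\ln\rho)$ | $\varpi(x)/I_0$ |
| $\beta>1$ | $\dfrac{\beta}{2(\beta-1)}\dfrac{\ln n}{\ln\ln n}$ | $\dfrac1{\pi\sqrt{a^2-x^2}}$ |

Let $H=f/\omega$ on $S$ and $H=0$ elsewhere. A *gap* is a component of the complement of $\operatorname{supp}\widehat F_n$. Let $\Gamma_n(x)$ be the length of the gap containing $x$, with $\Gamma_n=0$ on the support.

**Theorem 1**
Assume (B1)–(B3). With probability one, the following statements hold for every choice of maximizers in (2).

(a) For every $1\le r\le\infty$,
$$\lim_{n\to\infty}N\|\widehat F_n-F\|_r=(r+1)^{-1/r}\|H\|_r,$$
where the factor $(r+1)^{-1/r}$ is $1$ for $r=\infty$.

(b) $N\omega\Gamma_n\to2$ in Lebesgue measure on $S$.

(c) If $\beta\ge1$, then $\widehat F_n$ has $(1+o(1))N/2$ support points, and the uniform distribution on these points converges weakly to $\omega(x)\,\mathrm dx$.

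In particular, additional smoothness of $f$ does not improve the rate. The next statement shows that $\widehat F_n$ is asymptotically as far from $F$ as a distribution on $\Theta$ can be while fitting the law of $Y$ to within $n^{-1/2}$. It also shows that no estimator has a better rate uniformly near $F$.

**Corollary 1**
Assume (B1)–(B3). Let $\Delta_n$ be the supremum of $\|G-F\|_\infty$ over distributions $G$ on $\Theta$ with $\|k*(G-F)\|_1\le n^{-1/2}$. Then $\|\widehat F_n-F\|_\infty/\Delta_n\to1$ almost surely. For each $c<1/2$ there are distributions $G_n$ on $\Theta$ such that every sequence of estimators $\widetilde F_n$ satisfies
$$\liminf_{n\to\infty}\max_{G\in\{F,G_n\}}\mathbb P_G\big(\|\widetilde F_n-G\|_\infty\ge c\Delta_n\big)\ge\tfrac12 .$$

The proof rests on eight lemmas. We assume (3) until the last step of the proof of Theorem 1, where the normal law is handled by truncation.

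We write $A_n\lesssim B_n$ if, for each $\delta>0$, $A_n\le n^\delta B_n$ for all large $n$. Such bounds are uniform in the free variables, and hold almost surely when the quantities are random.

Let $P$ be the law of $Y$, $p=k*F$ its density, $P_n$ the empirical measure, and $\|\cdot\|_P$ the $L^2(P)$ norm. For $\theta\in\Theta$ and a finite signed or complex measure $\nu$ on $\Theta$, put
$$\ell_\theta(y)=\frac{k(y-\theta)}{p(y)},\qquad L\nu=\int\ell_\theta\,\mathrm d\nu(\theta),\qquad v=L(\widehat F_n-F).$$
Then $1+v=(k*\widehat F_n)/p$ and
$$P\ell_\theta=1,\qquad \|k*\nu\|_1=P|L\nu|\le\|L\nu\|_P. \tag{4}$$
By (3), $\ln k$ is Lipschitz. Hence $c\le\ell_\theta\le C$ and $|\partial_\theta^j\ell_\theta|\le CM_j(d')$ for $\theta\in\Theta$.

Define
$$D(\theta)=1-P_n\frac{\ell_\theta}{1+v},\qquad \mathcal D(h)=Ph-P_n\frac h{1+v},$$
so that $\int D\,\mathrm d\nu=\mathcal D(L\nu)$. Differentiating the likelihood towards a point mass gives $D\ge0$ on $\Theta$, while $\int D\,\mathrm d\widehat F_n=0$ (Lindsay [10]). Therefore $D=D'=0$ at every support point of $\widehat F_n$ in the interior of $\Theta$.

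**Lemma 1** (Beurling and Selberg; see Vaaler [15])
There is a function $b$ with $0\le b(x)\le C/(1+x^2)$ and $\int b=\pi$ having the following property. For $\Lambda>0$ and $s<t$, the functions
$$B^\pm(x)=\mathbf 1_{[s,t]}(x)\pm b(\pm\Lambda(x-s))\pm b(\pm\Lambda(t-x)),\qquad x\ne s,t,$$
extend continuously to $\mathbb R$, and their Fourier transforms vanish outside $[-\Lambda,\Lambda]$. In particular, $B^-\le\mathbf 1_{(s,t)}\le\mathbf 1_{[s,t]}\le B^+$.

**Lemma 2**
We have $\|v\|_P\lesssim n^{-1/2}$ and $\int D\,\mathrm dF\lesssim n^{-1}$. If $h$ ranges over a deterministic family of at most $n^C$ bounded functions, then
$$\big|\mathcal D(h)+(P_n-P)h-P(hv)\big|\lesssim n^{-1}\|h\|_\infty,\qquad |\mathcal D(h)|\lesssim n^{-1/2}\|h\|_\infty. \tag{5}$$

*Proof*
Fix $j$, cut $\Theta$ into $O(n^{2/j})$ intervals of length at most $n^{-2/j}$, and expand $\ell_\theta$ to order $j$ on each. Then $LG$ is determined uniformly to within $1/n$ by $O(n^{2/j})$ local moments of $G$, each given to precision $n^{-4}$. Since $j$ is arbitrary, the set of all $L(G-F)$ has a uniform $1/n$-net whose log-cardinality is $\lesssim1$.

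For any deterministic family with log-cardinality $\lesssim 1$, Bernstein's inequality and the Borel–Cantelli lemma give
$$|(P_n-P)g|\lesssim n^{-1/2}\|g\|_P+n^{-1}\|g\|_\infty .$$
Apply this to $h,w,w^2,hw$, with $w$ in the net. With $s=\|v\|_P+n^{-1/2}$ we obtain
$$|(P_n-P)v|+|(P_n-P)v^2|\lesssim sn^{-1/2},\qquad |(P_n-P)(hv)|\lesssim sn^{-1/2}\|h\|_\infty .$$
Now $Pv=0$ and
$$0\le\int D\,\mathrm dF=P_nv-P_n\frac{v^2}{1+v}.$$
Thus $P_nv^2\lesssim sn^{-1/2}$, and so $s^2\lesssim sn^{-1/2}$. This proves the first two claims and gives $P_nv^2\lesssim1/n$. The bounds (5) follow from $h/(1+v)=h-hv+hv^2/(1+v)$. □

The next lemma says that noise which the fit cannot absorb must appear in $D$.

**Lemma 3**
Fix $0<\delta<1/8$ and an integer $M\ge3/\delta$. For each $n$, consider at most $n$ deterministic $M$-dimensional spaces of real signed measures on $\Theta$. Suppose that almost surely, for large $n$, every nonzero $\nu$ in any of these spaces satisfies, with $h=L\nu$,
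$$Ph=0,\qquad 0<\|h\|_\infty\le n^{1/8}\|h\|_P,\qquad |P(hv)|\le n^{-1/2-2\delta}\|h\|_P .$$
Then almost surely, for large $n$, each space contains some $\nu\neq0$ with
$$\Big|\int D\,\mathrm d\nu\Big|\ge\tfrac12n^{-1/2-\delta}\|L\nu\|_P .$$

*Proof*
Let $h_1,\dots,h_M$ be an orthonormal basis of the image of one space. The vector $W=(h_1,\dots,h_M)(Y)$ is centred, has identity covariance, and satisfies $|W|\le n^{1/8}$. Hence its characteristic function obeys $|\phi_W(s)|\le\exp(-|s|^2/3)$ for $|s|\le n^{-1/8}$.

Let $\Sigma$ be the sum of the $n$ sample copies of $W$, let $R=n^{1/2-\delta}$, and let $\Xi$ be standard normal in $\mathbb R^M$. Splitting at $|\Xi|=n^{1/4}$, we get
$$\mathbb P(|\Sigma|\le R)\le\sqrt{\mathrm e}\,\mathbb E\,\mathrm e^{-|\Sigma|^2/(2R^2)}=\sqrt{\mathrm e}\,\mathbb E\,\phi_W(\Xi/R)^n=O(n^{-M\delta}).$$
By the Borel–Cantelli lemma, eventually the image of every space contains a unit vector $h$ with $P_nh\ge n^{-1/2-\delta}$. The first bound in (5), applied to the basis vectors, finishes the proof. □

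For $\beta\ge1$ we need a change of variable. Let $\mathcal E_R$ be the open ellipse with foci $\pm1$ and sum of semi-axes $R$. For $\beta>1$ put $\psi(z)=z/a$.

For $\beta=1$ put $\psi(z)=\sin(\pi\int_0^z\omega)$, with $\omega$ continued analytically from $(-a,a)$. By the Schwarz–Christoffel formula, $\pi\int_0^z\omega$ maps $\{0<\Im z<d\}$ conformally onto the rectangle $(-\pi/2,\pi/2)\times(0,\ln\rho)$, sending $\pm a$ and $\pm\infty$ to the corners. By reflection, $\psi$ maps $\{|\Im z|<d\}$ conformally onto $\mathcal E_\rho$.

In both cases $\psi'>0$ on $\mathbb R$, $\psi(S)=[-1,1]$, and $\psi$ carries $\omega(x)\,\mathrm dx$ to the arcsine law $\mu$ on $[-1,1]$. Fix $\rho_0>1$ with $\psi(\Theta)\subset\mathcal E_{\rho_0}$, taking $\rho_0<\rho$ if $\beta=1$. Let $\mathcal T_j$ be the Chebyshev polynomials and $e_j=\mathcal T_j\circ\psi$.

**Lemma 4**
Let $\beta\ge1$.

(a) There are numbers $\rho_n$, tending to $\rho$ if $\beta=1$ and to $\infty$ if $\beta>1$, with $N\ln\rho_n\sim\frac12\ln n$, such that $\ell_z$ and $D(z)$ are holomorphic on $\Omega_n=\psi^{-1}(\mathcal E_{\rho_n})$. On this set, $\|\ell_z\|_\infty\lesssim1$ and $|D(z)|\lesssim n^{-1/2}$.

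(b) Uniformly in $j\le2N$ and in signed measures $\nu$ on $\Theta$,
$$|\nu(e_j)|\lesssim n^{j/(2N)}\|k*\nu\|_1+n^{-1}\|\nu\| .$$

*Proof*
(a) For $\beta=1$, Taylor's formula and (3) show that $\ell_z(y)$ is holomorphic in $|\Im z|<d$ and bounded on compact subsets, uniformly in $y$. Let $\rho_n$ increase to $\rho$ so slowly that $|z|+\|\ell_z\|_\infty+\|\partial_z\ell_z\|_\infty\le\ln n$ on the convex hull of $\Omega_n$.

For $\beta>1$, Taylor's formula gives $\|\ell_z\|_\infty\le C\exp(C|z|^{\beta/(\beta-1)})$. Take $\rho_n=(\ln n)^{1-1/\beta}/\ln\ln n$. Then $\ell_z$ and $\partial_z\ell_z$ are $\lesssim1$ in modulus for $|z|\le a\rho_n$.

In both cases $P\ell_z=1$ by analytic continuation, so $D(z)=\mathcal D(\ell_z)$. Apply (5) on a $1/n$-net of $\Omega_n$ and use $|D'|\lesssim1$.

(b) We use $|\widehat\nu(t)|\le\min\{\|\nu\|,\|k*\nu\|_1/|\phi(t)|\}$.

For $\beta=1$, let $w$ be the convolution of $\mathbf 1_{[-\ln n,\ln n]}$ with the standard normal density. In the strip, $|e_j|\le\rho^j=n^{j/(2N)}\le n$. Hence $|e_j(1-w)|\le1/n$ on $\Theta$, and a contour shift gives
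$$|\widehat{e_jw}(t)|\le C(\ln n)\,n^{j/(2N)}\mathrm e^{-d|t|}.$$
Apply Parseval's identity to $\nu(e_jw)$. On $|t|\le2\ln n/d$ use $\mathrm e^{-d|t|}/|\phi(t)|\lesssim1$, and elsewhere use $|\widehat\nu|\le\|\nu\|$. This gives the claim.

For $\beta>1$, put $t_0=(\ln n)^{1/\beta}/\ln\ln n$ and $m=\lceil\ln n\rceil$. The Taylor polynomial $Q$ of $\widehat\nu$ of degree $m$ differs from $\widehat\nu$ by at most $(Ct_0/m)^m\|\nu\|$ on $[-t_0,t_0]$. Therefore
$$q:=\max_{|t|\le t_0}|Q(t)|\lesssim\|k*\nu\|_1+n^{-2}\|\nu\|.$$
Bernstein's growth inequality gives $|Q(z)|\le q\exp(m|z|/t_0)$ on $\mathbb C$. By Cauchy's inequality, for $i\le2N$,
$$\Big|\int x^i\,\mathrm d\nu\Big|=|Q^{(i)}(0)|\le(\mathrm em/t_0)^iq\lesssim n^{i/(2N)}q .$$
The absolute values of the coefficients of $e_j$ sum to at most $C^j\lesssim1$, which completes the proof. □

**Lemma 5**
Let $G_n$ be distributions on $\Theta$ with $\|k*(G_n-F)\|_1\lesssim n^{-1/2}$. If $x_n\to x$, then
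$$\limsup_{n\to\infty}N|G_n(x_n)-F(x_n)|\le H(x).$$

*Proof*
We may assume $x_n\in\Theta$. Fix $0<\gamma<1$.

Let $\beta<1$. Take $B^\pm$ from Lemma 1 for the interval $[\min\Theta-1,x_n]$ and $\Lambda=(1-\gamma)T$. By (B1), the Fourier transform of $G_n-F$ is at most $n^{-c}$ in modulus on $[-\Lambda,\Lambda]$. So $\int B^\pm\,\mathrm d(G_n-F)=o(1/T)$. The left endpoint contributes $O(\Lambda^{-2})$ to $\int B^\pm\,\mathrm dF$. Since $f$ is bounded and upper semicontinuous,
$$|G_n(x_n)-F(x_n)|\le\max_\pm\int b(\pm\Lambda(x_n-y))f(y)\,\mathrm dy+o(1/T)\le\frac{\pi f(x)+o(1)}{\Lambda}.$$
Let $\gamma\to0$.

Let $\beta\ge1$, and denote by $G_n^*,F^*$ the images of $G_n,F$ under $\psi$. Take an even integer $m\sim(1-\gamma)N$. By Lemma 4(b), $|(G_n^*-F^*)(\mathcal T_j)|\le n^{-c}$ for $j\le m$. Since $\mathcal T_m\ge-1$ on $\mathbb R$, it follows that $\int|\mathcal T_m|\,\mathrm dG_n^*\le4$.

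Fix $R>1$. For $|\xi|\ge R$ we have $1\le|\mathcal T_m(\xi/R)|\le2R^{-m}|\mathcal T_m(\xi)|$. Let $V$ be a polynomial of degree at most $m$ bounded by $C$ on $[-R,R]$. Then $|V(\xi)|\le C|\mathcal T_m(\xi/R)|$ for $|\xi|\ge R$, and the Chebyshev coefficients of $V$ are bounded. Hence
$$\int_{|\xi|\ge R}(1+|V|)\,\mathrm dG_n^*=O(R^{-m}),\qquad (G_n^*-F^*)(V)=O(mn^{-c}). \tag{6}$$
The first bound settles the case $|\psi(x_n)|\ge R$.

Otherwise write $\psi(x_n)=R\cos\vartheta_n$ with $0<\vartheta_n<\pi$. Take $B^\pm$ for $[-\vartheta_n,\vartheta_n]$ and $\Lambda=m$. By Poisson summation,
$$V^\pm(R\cos\vartheta)=\sum_{j\in\mathbb Z}B^\pm(\vartheta+2\pi j)$$
defines polynomials of degree at most $m$. On $[-R,R]$ they are uniformly bounded and enclose the indicator of $\{\xi>\psi(x_n)\}$.

Under $F$, the angle $\arccos(\psi(y)/R)$ stays in a compact subset of $(0,\pi)$. Its density, written as a function of $y$, is $f(y)\sqrt{R^2-\psi(y)^2}/\psi'(y)$. The computation for $\beta<1$, together with (6), now gives
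$$\limsup_{n\to\infty} m|G_n(x_n)-F(x_n)|\le\pi f(x)\sqrt{R^2-\psi(x)^2}\,/\,\psi'(x).$$
Let $R\to1$ and $\gamma\to0$, and use $\psi'=\pi\omega\sqrt{1-\psi^2}$ on $(-a,a)$. □

By (4) and Lemma 2, Lemma 5 applies to $\widehat F_n$. Thus $Z_n=N(\widehat F_n-F)$ is uniformly bounded. In a gap, $Z_n$ has slope $-Nf$. Consequently, uniformly on compact subsets of the open set $S_+=\{|x|<a:f(x)>0\}$,
$$|Z_n|\le H+o(1),\qquad N\omega\Gamma_n\le2+o(1). \tag{7}$$
It remains to show that the gaps are typically as long as (7) allows.

**Lemma 6**
If $\beta\ge1$, then statements (b) and (c) of Theorem 1 hold.

*Proof*
We first show that
$$\max_SD\gtrsim n^{-1}. \tag{8}$$
By Lemma 4(a), there is a Chebyshev expansion $\ell_\theta=\sum_jc_je_j(\theta)$, uniformly convergent on $\Theta$. Its coefficients are real functions of $y$ with $\|c_j\|_\infty\lesssim\rho_n^{-j}$, uniformly in $j$.

Fix $0<\gamma<1/2$ and an integer $M$, and put $m_1=\lceil(1+\gamma)N\rceil$. Consider the measures $\mathrm d\nu=Q(\psi(x))\omega(x)\,\mathrm dx$ on $S$, where $Q$ is a real polynomial of degree at most $m_1+M+1$. Require $h=L\nu$ to be orthogonal in $L^2(P)$ to $1,c_0,\dots,c_{m_1}$. The solutions contain a deterministic $M$-dimensional space.

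For such $\nu$ we have $\nu(e_j)=0$ when $j>m_1+M+1$, and $\|\nu\|\le2\sum_j|\nu(e_j)|$. Lemma 4(b) and (4) give, in succession,
$$\|\nu\|\lesssim n^{(1+\gamma)/2}\|h\|_P,\qquad |\nu(e_j)|\lesssim n^{j/(2N)}\|h\|_P,\qquad \|h\|_\infty\lesssim\|h\|_P .$$

Let $m$ be the largest even integer not exceeding $N$. Lemmas 2 and 4(b), together with $e_m\ge-1$, yield $\int|e_m|\,\mathrm d\widehat F_n\lesssim1$. On $\Theta$ we have $|e_j|\le2\rho_0^{\,j-m}(1+|e_m|)$ for $j\ge m$. Therefore
$$|P(hv)|=\Big|\sum_{j>m_1}P(hc_j)\,(\widehat F_n-F)(e_j)\Big|\lesssim n^{-1/2}(\rho_0/\rho_n)^{\gamma N}\|h\|_P .$$
Here $(\rho_0/\rho_n)^{\gamma N}\le n^{-c}$, with $c$ independent of $M$. Apply Lemma 3 with $\delta<\min\{c/2,\gamma,1/8\}$ and $M\ge3/\delta$. It gives $\max_SD\gtrsim n^{-1-2\gamma}$, and (8) follows because $\gamma$ is arbitrary.

Let $\xi_n\in[-1,1]$ be the image under $\psi$ of a point attaining the maximum in (8). Let $\sigma_n$ put mass $2/N$ at $\psi(\theta)$ for each support point $\theta$ in the interior of $\Theta$. These points are at least double zeros of the nonzero holomorphic function $D\circ\psi^{-1}$. If $g_R$ is the Green function of $\mathcal E_R$, the Poisson–Jensen inequality, Lemma 4(a) and (8) give
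$$\int g_{\rho_n}(\xi_n,\cdot)\,\mathrm d\sigma_n\le\frac{(\frac12+o(1))\ln n}{N}=(1+o(1))\ln\rho_n. \tag{9}$$
On $\psi(\Theta)\times\psi(\Theta)$ we have $g_{\rho_n}\ge c\ln\rho_n$, so the masses of $\sigma_n$ are bounded. Pass to a subsequence along which $\sigma_n\to\sigma$ weakly and $\xi_n\to\xi$. The gap bound in (7) gives $\sigma\ge\mu$, because $S_+$ has full measure in $S$.

If $\beta>1$, then $g_{\rho_n}\ge\ln\rho_n-C$ on $\psi(\Theta)\times\psi(\Theta)$. So $\sigma$ has mass at most one, and $\sigma=\mu$.

If $\beta=1$, fix $\rho_0<R<\rho$. The Green potential of $\mu$ in $\mathcal E_R$ is $\ln R-\ln|z+\sqrt{z^2-1}|$, which equals $\ln R$ on $[-1,1]$. By monotonicity in the domain and lower semicontinuity, (9) implies
$$\int g_R(\xi,\cdot)\,\mathrm d(\sigma-\mu)\le\ln(\rho/R).$$
Letting $R\uparrow\rho$ again gives $\sigma=\mu$. This proves (c).

For a compact interval $J\subset S_+$, the integral $\int_J\Gamma_n^{-1}$ is at most one plus the number of support points in $J$. Hence $\limsup\int_J(N\Gamma_n)^{-1}\le\int_J\omega/2$. By (7), $(N\Gamma_n)^{-1}\ge\omega/2-o(1)$ on $J$. So $(N\Gamma_n)^{-1}\to\omega/2$ in $L^1(J)$, which proves (b). □

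For $\beta<1$ the argument takes place on the scale $\lambda=(\ln n)/T$, which tends to zero. Fix a compact interval $J\subset S_+$ and a grid of mesh $\lambda$ in $J$. Choose a function $0\le\chi\le1$ with compact support in $S_+$, equal to one near $J$, and in a Gevrey class of order strictly between $1$ and $1/\beta$. By Lemma 2,
$$0\le\int\chi D\lesssim n^{-1}. \tag{10}$$

Say that a family of functions $g$ is *of class $\kappa$* if, for each $d'<d$, we have $|g^{(j)}|\le CM_j(\kappa d')$ on $\Theta$, uniformly in $g$ and $j$. By Leibniz's rule, the products $\chi g$ are of the same class. Integrating by parts about $\beta\kappa d'|t|^\beta$ times gives
$$|\widehat{\chi g}(t)|\le C_{d'}\exp(-\kappa d'|t|^\beta)\qquad\text{for every }d'<d. \tag{11}$$
The functions $\theta\mapsto\ell_\theta(y)$ are of class 1.

**Lemma 7**
Let $\beta<1$ and $0<\gamma<1/2$. Almost surely, for large $n$, every grid point $x_0$ lies within $2\lambda$ of a point $x_1$ with $D(x_1)\ge2n^{-1-\gamma}$.

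*Proof*
We first show that the functions $\theta\mapsto P(\ell_\theta v)=\int k(y-\theta)v(y)\,\mathrm dy$ are of class 2, uniformly over all possible $\widehat F_n$. Take $d''<d'<d$. Put $q=(d''/d')^{1/\beta}<1$ and $a_j=\|(1+v)^{(j)}\|_\infty/M_j(d'')$. Differentiating $p(1+v)=k*\widehat F_n$ and using (3), we find
$$a_j\le C+C\sum_{i=1}^jq^i\binom ji^{1-1/\beta}a_{j-i}.$$
The coefficients on the right have sum $O(j^{1-1/\beta}+q^j)$, which tends to zero. Hence $(a_j)$ is bounded. Now distribute $j$ derivatives as evenly as possible between $k$ and $v$. The claim follows from
$$M_{\lceil j/2\rceil}(d'')M_{\lfloor j/2\rfloor}(d'')\le(j+1)^{1/\beta}M_j(2d'').$$

Let $\delta=\gamma/10$, $M=\lceil3/\delta\rceil$, and $\tau_i=(1+\gamma)^{1/\beta}+i(\ln n)^{-1/4}$ for $0\le i\le M$. Consider
$$\mathrm d\nu(\theta)=\chi(\theta)\,n^{-\gamma(\theta-x_0)^2/(4\lambda^2)}\sum_{i=0}^M\alpha_i\cos\big(\tau_iT(\theta-x_0)\big)\,\mathrm d\theta .$$
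The condition $\nu(\Theta)=0$ leaves an $M$-dimensional space of real coefficients, and it gives $Ph=0$ for $h=L\nu$. Normalize so that $\max_i|\alpha_i|=1$.

The Gaussian window has variance $s_n^2=2\ln n/(\gamma T^2)\to0$, and $s_nT|\tau_i-\tau_j|\to\infty$ for $i\ne j$. So $|\widehat\nu(\tau_iT)|\ge cs_n$ when $|\alpha_i|=1$. By (4) and (B1),
$$\|h\|_P\ge|\phi(\tau_iT)\widehat\nu(\tau_iT)|\gtrsim n^{-(1+\gamma)/2}.$$

For $g$ of class $\kappa$, Parseval's identity and (11) give
$$\Big|\int g\,\mathrm d\nu\Big|\lesssim\sum_i\int_0^\infty n^{-\kappa d'u^\beta/(2d)-(u-\tau_i)^2/\gamma}\,\mathrm du .$$
Since $\tau_i\ge1$, we have $u^\beta\ge\tau_i^\beta-|u-\tau_i|$. Completing the square and letting $d'\uparrow d$, we obtain
$$\Big|\int g\,\mathrm d\nu\Big|\lesssim n^{-\kappa(1+\gamma)/2+\kappa^2\gamma/16}.$$
The cases $\kappa=1$ and $\kappa=2$ yield
$$\|h\|_\infty\lesssim n^{\gamma/16}\|h\|_P,\qquad |P(hv)|\lesssim n^{-1/2-\gamma/4}\|h\|_P .$$

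Lemma 3 therefore provides, for each grid point, a normalized $\nu$ with $|\int D\,\mathrm d\nu|\gtrsim n^{-1-3\gamma/5}$. By (10), the region $|\theta-x_0|>2\lambda$ contributes $\lesssim n^{-1-\gamma}$ to this integral. The density of $\nu$ is bounded by $M+1$, so the required point $x_1$ exists. □

**Lemma 8**
If $\beta<1$, then statement (b) of Theorem 1 holds.

*Proof*
Put $A=6^{1/\beta}$ and $\eta=1/(2A)\le1/12$. We have $\widehat{\chi D}(t)=\mathcal D(h_t)$, where $h_t=\int\chi(\theta)\mathrm e^{\mathrm it\theta}\ell_\theta\,\mathrm d\theta$. By (11), $\|h_t\|_\infty\le C\exp(-d'|t|^\beta)$. Apply (5) on a grid of frequencies of mesh $n^{-4}$, and use (10). This gives
$$|\widehat{\chi D}(\pm uT)|\lesssim\min\{n^{-1},n^{-(1+u^\beta)/2}\},\qquad0\le u\le A .$$
For $|t|>AT$ we only use $|\mathcal D(h_t)|\le C\|h_t\|_\infty$.

Define the entire function
$$D_0(z)=\frac1{2\pi}\int_{-AT}^{AT}\widehat{\chi D}(t)\,\mathrm e^{-\mathrm itz}\,\mathrm dt .$$
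By concavity, $\eta(u-1)\le(u^\beta-1)/2$ on $[1,A]$. Hence
$$|D_0(z)|\lesssim n^{-1+\eta}\ \text{ for }|\Im z|\le\eta\lambda,\qquad |D_0-\chi D|+|D_0'-(\chi D)'|\le n^{-2}\ \text{ on }\mathbb R. \tag{12}$$

Let $g(\zeta)=\ln\coth(\pi|\zeta|/(4\eta))$, so that $\int g=\pi\eta$. Fix $0<\gamma<1/2$, and fix $R>3$ with $\int_{|\zeta|>R}g\le\gamma$. Take $x_0,x_1$ as in Lemma 7. Put $s=\pi/T$ and $s'=s(1-1/\ln n)$, and let $U$ be the closed $s'/2$-neighbourhood of $\operatorname{supp}\widehat F_n$.

Fix a shift $w\in[0,s)$. For each $x\in(w+s\mathbb Z)\cap U$ with $|x-x_1|\le R\lambda$, select a support point within $s'/2$ of $x$. This gives $O(\ln n)$ points $\theta_i$. Points selected from lattice sites at distance $ms$ are at least $(m-1)s+s/\ln n$ apart. As $s/\lambda=\pi/\ln n$, comparison with an integral gives
$$\sum_{j\ne i}g\big((\theta_i-\theta_j)/\lambda\big)\le2g(\pi/\ln^2n)+\eta\ln n=(\eta+o(1))\ln n. \tag{13}$$

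By (12), $|D_0(\theta_i)|+|D_0'(\theta_i)|\le n^{-2}$. We now turn these approximate double zeros into exact ones. The functions
$$b_i(z)=\tanh\frac{\pi(z-\theta_i)}{4\eta\lambda}$$
are the Blaschke factors of the strip $|\Im z|<\eta\lambda$, and $-\ln|b_i(x)|=g((x-\theta_i)/\lambda)$ for real $x$. Put $\Pi_i=\prod_{j\ne i}b_j^2$ and $Q=\sum_i(u_i+v_ib_i)\Pi_i$, where
$$u_i=\frac{D_0(\theta_i)}{\Pi_i(\theta_i)},\qquad v_i=\frac{D_0'(\theta_i)-u_i\Pi_i'(\theta_i)}{b_i'(\theta_i)\Pi_i(\theta_i)} .$$
Then $D_0-Q$ vanishes to second order at every $\theta_i$. We have $\Pi_i(\theta_i)\gtrsim n^{-2\eta}$ by (13), and $|\Pi_i'(\theta_i)|\le1/(\eta\lambda)$ by Cauchy's inequality. So $|Q|\lesssim n^{-2+4\eta}\le n^{-5/3}$ in the strip.

Dividing out the Blaschke factors, we obtain
$$n^{-1-\gamma}\le|D_0(x_1)-Q(x_1)|\lesssim n^{-1+\eta}\prod_i|b_i(x_1)|^2 .$$
Thus $2\sum_ig((x_1-\theta_i)/\lambda)\le(\eta+\gamma+o(1))\ln n$, uniformly in $w$ and $x_0$. The term selected from the site $x$ is at least $g((|x-x_1|+s)/\lambda)$. Averaging over $w$ therefore gives
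$$\int_{-R}^R\mathbf 1_U(x_1+\lambda\zeta)\,g(\zeta)\,\mathrm d\zeta\le\frac\pi2(\eta+\gamma)+o(1).$$

The mean of $\mathbf 1_U$ over a gap of length $l$ is $\min\{1,s'/l\}$. By (7), the gaps here have length at most $(2+o(1))s=o(\lambda)$. Since $g$ is integrable, we may replace $\mathbf 1_U$ by $q_n=\min\{1,s/\Gamma_n\}$ at a cost of $o(1)$, where $q_n=1$ on the support. Hence
$$\int_{-R}^R\big(q_n(x_1+\lambda\zeta)-\tfrac12\big)g(\zeta)\,\mathrm d\zeta\le3\gamma+o(1).$$
Again by (7), $q_n\ge\frac12-o(1)$. Since $g\ge g(3)>0$ on $[-3,3]$, it follows that
$$\int_{x_0-\lambda}^{x_0+\lambda}\big|q_n-\tfrac12\big|\le(C\gamma+o(1))\lambda,$$
with $C$ depending only on $\beta$. Sum over the grid and let $\gamma\to0$. Then $q_n\to1/2$ in $L^1(J)$. As $s=1/(N\omega)$ and $J\subset S_+$ is arbitrary, (b) follows. □

*Proof of Theorem 1*
Statements (b) and (c) are Lemmas 6 and 8. Only countably many values of the auxiliary parameters are needed, so there is a single exceptional null set.

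For (a), fix $\gamma>0$ and a finite union $K\subset S_+$ of compact intervals. Call a gap *good* if it lies in $K$ and contains a point $x$ with $N\omega(x)\Gamma_n(x)\ge2-\gamma$. By (b) and (7), the good gaps cover $K$ up to measure $o(1)$.

Across a good gap, $Z_n$ has slope $-(1+o(1))Nf(x)$ and falls by at least $(2-\gamma-o(1))H(x)$. By (7), its modulus stays below $H(x)+o(1)$. So, up to a uniform error $O(\gamma)+o(1)$, it runs linearly from $H(x)$ to $-H(x)$. The mean of $|Z_n|^r$ over the gap is thus $H(x)^r/(r+1)+O(\gamma)+o(1)$. Letting $\gamma\to0$ gives, for $r<\infty$,
$$\int_K|Z_n|^r\to\frac1{r+1}\int_KH^r,\qquad\text{and also}\qquad \liminf_{n\to\infty}\|Z_n\|_\infty\ge\max_KH .$$
The functions $Z_n$ vanish off $\Theta$. By Lemma 5, they tend to zero off $S$ and satisfy $\limsup\|Z_n\|_\infty\le\|H\|_\infty$. Letting $K$ exhaust $S_+$ proves (a).

It remains to treat a normal error, for which $\beta=2$ and $\rho_n=(\ln n)^{1/2}/\ln\ln n$. Redefine $\ell_z(y)=1$ for $|y|>(\ln n\,\ln\ln n)^{1/2}$. Almost surely, for large $n$, no observation lies in this set, so $D$ is unchanged. For the remaining $y$,
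$$|\ell_z(y)|\le\exp\{C(1+|z|)(1+|y|)+C|z|^2\},\qquad \ell_\theta(y)\ge\mathrm e^{-C(1+|y|)}\quad(\theta\in\Theta).$$
Hence $\ell_\theta\gtrsim1$ on $\Theta$, while $\ell_z$ and each fixed derivative in $z$ are $\lesssim1$ in modulus for $|z|\le a\rho_n$. These bounds are all that Lemmas 2–6 use from (3).

The identity $LF=1$ is still exact. The relations $P\ell_z=1$ and $\|k*\nu\|_1=P|L\nu|$ now hold with errors $O(n^{-m})$ and $O(n^{-m}\|\nu\|)$, for every fixed $m$. These errors are absorbed by the remainders in Lemmas 2 and 4. They are also negligible in Lemma 3, because the measures used in Lemma 6 satisfy $\|\nu\|\le n\|L\nu\|_P$. The proof for $\beta>1$ therefore applies. □

*Proof of Corollary 1*
Lemma 5 gives $\limsup N\Delta_n\le\|H\|_\infty$. For the converse, fix $\gamma>0$ and one sample path on which Theorem 1 and Lemma 2 hold. Let $G_n$ be the estimator on this path at sample size $\lceil n^{1+\gamma}\rceil$. The squared Hellinger distance between $k*G_n$ and $k*F$ is then $\lesssim n^{-1-\gamma}$. In particular, $\|k*(G_n-F)\|_1\le n^{-1/2}$ for large $n$. By Theorem 1,
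$$N_n\|G_n-F\|_\infty\to(1+\gamma)^{-\max\{1,1/\beta\}}\|H\|_\infty .$$
Letting $\gamma\to0$ shows that $N\Delta_n\to\|H\|_\infty$, which gives the first claim.

For small fixed $\gamma$, the balls of radius $c\Delta_n$ about $F$ and $G_n$ are eventually disjoint. The total variation distance between the two laws of $(Y_1,\dots,Y_n)$ tends to zero, and the second claim follows. □

## 3. Examples

We evaluate the limits for $X$ uniform on $[-1,1]$, with any compact interval $\Theta\supset[-1,1]$. All relations hold almost surely. They are consequences of Theorem 1 and say nothing about moderate sample sizes.

**(E1)** Let $\phi(t)=\exp(-|t|^{1/2})$. Then
$$\|\widehat F_n-F\|_\infty\sim\frac{2\pi}{(\ln n)^2}.$$
Outside a set of vanishing length, $[-1,1]$ is covered by gaps of length $(1+o(1))\,8\pi/(\ln n)^2$.

**(E2)** Let $\varepsilon$ be Cauchy with scale $d$. Put $\kappa=\tanh(\pi/(2d))$, and let $\mathbf K$ and $\mathbf K'$ be the complete elliptic integrals of the first kind with moduli $\kappa$ and $\sqrt{1-\kappa^2}$. Evaluating $I_0$ and $I_1$ gives
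$$\|\widehat F_n-F\|_\infty\sim\frac{2d\kappa\mathbf K'}{\ln n},\qquad \#\operatorname{supp}\widehat F_n\sim\frac{\mathbf K}{2\pi\mathbf K'}\ln n .$$
For $d=1$ these are approximately $3.01/\ln n$ and $0.229\ln n$. The same formulas hold for the logistic error with $d=\pi$, and for the Student error with $m$ degrees of freedom with $d=\sqrt m$.

**(E3)** Let $\varepsilon$ be symmetric stable of index $1<\beta\le2$, with any scale. Then
$$\|\widehat F_n-F\|_\infty\sim\frac{\pi(\beta-1)}{\beta}\,\frac{\ln\ln n}{\ln n},\qquad \#\operatorname{supp}\widehat F_n\sim\frac{\beta}{4(\beta-1)}\,\frac{\ln n}{\ln\ln n}.$$
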